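# Lower bounds for approximate super-linearizations of polynomial systems with one visible observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belabbas showed that a polynomial system having a balanced super-linearization with one visible observable is linearly equivalent to a triangular canonical form. We ask how well the other polynomial systems with one visible observable can be approximated by linear lifts, over a finite horizon and a box of initial states. There are three regimes, which can be read off the vector field. With polynomial observables of degree $N$, the least error is eventually zero, or equals $N^{-N/\rho}$ up to exponential factors for an explicit rational $\rho$, or decays geometrically and no faster. With $m$ arbitrary observables, it is at least $m^{-Cm}$ in the second regime and at least $c^m$ in the third. This gives the sharp accuracy beyond which the canonical form is forced. The geometric lower bounds hold for every polynomial system that is not complete in complex time.

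## 1 Introduction

Since Carleman [6] and Koopman [11], nonlinear systems have been studied by adjoining to their state some functions, called observables, so that the enlarged state evolves linearly. A system for which finitely many observables suffice is called super-linearizable. The observables that appear in the vector field are *visible*, and the others are *hidden* [3].

Belabbas [2] considered polynomial systems with one visible observable. He proved that if such a system has a super-linearization that is *balanced*, meaning that no hidden observable has larger degree than the visible one, then its nonlinear term depends only on variables that evolve linearly and autonomously. A converse is given in [4], and further results on exact super-linearizations with one visible observable are in [10, 18]. Topological conditions for exact linear embeddings are studied in [12].

The work on approximate lifts that we know of mostly gives upper bounds. For instance, Carleman truncations converge geometrically under conditions on the horizon and the initial state [1, 5, 8]. These bounds leave open whether better observables could do much better, and whether the canonical form of [2] survives a small error.

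Consider the planar systems

$$
\text{(a)}\ \begin{cases}\dot x=-x+y^2\\ \dot y=-y\end{cases}\qquad
\text{(b)}\ \begin{cases}\dot x=xy\\ \dot y=0\end{cases}\qquad
\text{(c)}\ \begin{cases}\dot x=x^2\\ \dot y=0.\end{cases}
$$

Each has one nonlinear term. We observe the following.

1. In (a), the nonlinear term does not depend on the variable it drives, and one observable gives an exact lift.
2. In (b), it depends linearly on that variable. Truncating $x_0e^{ty_0}$ at degree $N$ leaves an error of about $1/N!$.
3. In (c), it depends nonlinearly on that variable. Truncating $x_0/(1-tx_0)$ leaves a geometric error.

We show that, in every dimension, each polynomial system with one visible observable falls into one of these three regimes, and that no choice of observables moves it to a better one.

The proof uses a theorem of Sobolevskii on movable singularities [15, 16], which we quote, and classical facts on polynomial approximation. By the Bernstein–Walsh–Siciak theorem [14], a function that is not entire is approximated by polynomials no better than geometrically along *some* sequence of degrees. For a general function, this says nothing about the other degrees or about non-polynomial approximations. Our main work is to close both gaps for flows of polynomial vector fields.

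## 2 Preliminaries

Throughout, $f$ is a real polynomial vector field on $\mathbb R^n$ of degree $d\ge2$, with flow $\phi(t,x)$, and $\mathcal L_f$ is the Lie derivative along $f$. We omit the control, since a lift of $\dot x=f(x)+ug(x)$ must in particular handle $u=0$. We call $f$ *complete* if every solution with complex initial state is an entire function of time.

We fix a box $K\subset\mathbb R^n$, that is, a product of compact intervals of positive length. We also fix $T>0$ such that $\phi$ is defined on $[0,T]\times K$. The letters $c,C$ denote positive constants that depend only on $f,K,T$ and may change from line to line.

Let $X$ be the space of bounded maps $K\to\mathbb C^n$ with the supremum norm. Let $\mathcal P_N\subset X$ consist of the polynomial maps of degree at most $N$. We set

$$
F(t):=\phi(t,\cdot)\in X,\qquad E_N(T):=\max_{0\le t\le T}\operatorname{dist}(F(t),\mathcal P_N).
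$$

The map $F$ is holomorphic near $[0,T]$. We fix $0<\tau_0\le\min\{1,T\}$ such that it is also holomorphic near the disc $|t|\le\tau_0$. Its derivatives $F^{(j)}(0)=\mathcal L_f^jx$ are polynomial maps of degree at most $1+j(d-1)$.

We use the following classical facts, in which $N\ge 1$. The first two follow from expansions in products of Chebyshev polynomials.

**(F1)** If $h$ is a polynomial of degree at most $N$, then $|h(x)|\le (CR)^N\sup_K|h|$ for all complex $x$ with $|x|\le R$, where $R\ge1$.

**(F2)** Truncation $\Sigma_N$ of the Chebyshev expansion at total degree $N$ is a linear projection of the continuous maps onto $\mathcal P_N$, of norm at most $C^N$. Hence $\|h-\Sigma_Nh\|\le C^N\operatorname{dist}(h,\mathcal P_N)$.

**(F3)** (Two-constants theorem.) There is an absolute constant $\theta\in(0,1)$ with the following property. A holomorphic map from $|t|\le\tau$ to a Banach space, bounded by $B$ on the disc and by $\eta$ on $[0,\tau]$, is bounded by $\eta^\theta B^{1-\theta}$ on $|t|\le\tau/2$.

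**(F4)** (Minimum modulus theorem [13, Ch. I, Th. 11].) There is an absolute constant $C_0$ with the following property. If $h$ is holomorphic on $|t|\le12\tau$, with $h(0)=1$ and $|h|\le B$, then $|h|\ge B^{-C_0}$ on some circle $|t|=\tau'$ with $\tau\le\tau'\le2\tau$.

## 3 Statement of the main results

**Definition 1 (Lift).** A *lift* with $m$ observables consists of an arbitrary map $p:K\to\mathbb R^m$ and an affine system $\dot z=A_\ell z+D_\ell$ on $\mathbb R^{n+m}$. Its *prediction* $\hat\phi(t,x)$ is formed by the first $n$ entries of the solution with $z(0)=(x,p(x))$. Its *error* is the supremum of $|\phi-\hat\phi|$ over $[0,T]\times K$. We let

- $\delta_m$ be the infimum of the errors of lifts with at most $m$ observables;
- $\varepsilon_N$ be the infimum of the errors of lifts whose observables, however many, are polynomials of degree at most $N$.

No condition is placed on $A_\ell$ or $D_\ell$. A super-linearization is a lift with error zero, and it is balanced when the degree of the visible observable suffices for all the others.

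**Definition 2 (One visible observable).** We say that $f$ has *one visible observable* if

$$
f(x)=Ax+\bar G\,q(x),\tag{1}
$$

where $\bar G\in\mathbb R^n$ is nonzero and $q$ is a nonzero polynomial without constant or linear terms.

This is the form of the systems in [2], but we do not assume that a super-linearization exists. Set

$$
V:=\operatorname{span}\{\bar G,A\bar G,A^2\bar G,\dots\},\qquad k:=\dim V .
$$

The *loop degree* $\nu$ is the degree of $q(x+v)$ in the variable $v\in V$. It is $0$, $1$ and $2$ for systems (a), (b) and (c). The canonical form of [2] asks that $q$ be constant along an $A$-invariant subspace containing $\bar G$. The result of [2] can therefore be stated as follows.

**Theorem 1 (Belabbas [2]).** *If (1) has a balanced super-linearization, then $\nu=0$.*

We will also need the following result. We use the formulation in [17, Section 2], specialized to entire coefficients.

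**Theorem 2 (Sobolevskii [15, 16]).** *Let $Q$ be a polynomial of degree at least two in $y,y',\dots,y^{(k-1)}$, whose coefficients are entire functions of $t$. Then the equation $y^{(k)}=Q$ has a solution with a movable singularity, and hence a local solution that does not extend to an entire function.*

When $\nu=1$, we define

$$
\gamma_j:=\frac{\partial q}{\partial x}A^{j-1}\bar G\quad(1\le j\le k),\qquad
\rho:=\max_{j:\,\gamma_j\ne0}\frac{\deg\gamma_j}{j}.
$$

A nonzero $\gamma_j$ has no constant term and is constant along $V$. Hence $k\le n-1$ and $\rho\ge1/(n-1)$.

We can now state our main result.

**Theorem 3.** *Let $f$ be of the form (1). There are constants $c,C>0$ and $\kappa\in(0,1)$ such that the following holds for all $N\ge1$ and $m\ge2$.*

1. *If $\nu=0$, then $f$ has a balanced super-linearization.*
2. *If $\nu=1$, then*
$$
(c/N)^{N/\rho}\le\varepsilon_N\le(C/N)^{N/\rho}\qquad\text{and}\qquad\delta_m\ge m^{-Cm}.
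$$
*Moreover, $\delta_m^{1/m}\to0$ as $m\to\infty$.*
3. *If $\nu\ge2$, then*
$$
c^N\le\varepsilon_N\le C\kappa^N\qquad\text{and}\qquad c^m\le\delta_m\le C\kappa^m .
$$

Item 1 is known [4, Proposition 2] and is included for completeness. Item 3 applies, for example, to the van der Pol and Duffing oscillators. For them, the least number of observables that achieves an error $\eta$ is of order $\log(1/\eta)$, however the observables are chosen.

The next statement says how far the hypothesis of Theorem 1 can be weakened.

**Corollary 4.** *For $f$ of the form (1) with $n\ge2$, the following are equivalent:*

- *(i) $f$ can be put in the canonical form of [2], that is, $\nu=0$;*
- *(ii) $\liminf_{N}N^{n-1}\varepsilon_N^{1/N}=0$;*
- *(iii) $\liminf_m m^{a}\delta_m^{1/m}=0$ for every $a>0$.*

*For every $n\ge2$, the equivalence fails if "$=0$" is replaced by "$<\infty$" in (ii), or if "every" is replaced by "some" in (iii).*

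Item 3 of Theorem 3 comes from a dichotomy that holds for any number of visible observables.

**Theorem 5.** *Let $f$ be a polynomial vector field. If $f$ is complete, then $\varepsilon_N^{1/N}\to0$ and $\delta_m^{1/m}\to0$. Otherwise, the bounds in item 3 of Theorem 3 hold.*

With two visible observables, small errors no longer force the structure described in Theorem 3. We give two examples.

The system $\dot x_1=x_1^2x_2$, $\dot x_2=-x_1x_2^2$ has flow $(x_1e^{tx_1x_2},x_2e^{-tx_1x_2})$. It is complete, so its errors decay faster than geometrically. Yet its nonlinear terms are cubic in the variables they drive.

The system

$$
\dot x_1=x_3(x_1+x_2x_3),\qquad\dot x_2=-(x_1+x_2x_3),\qquad\dot x_3=0
$$

is a standard quasi-translation (see [7] for this class). Its visible observables $p_1=x_3(x_1+x_2x_3)$ and $p_2=x_2x_3$ satisfy $\dot p_1=0$ and $\dot p_2=-p_1$, so it is super-linearized with no hidden observable. There is no direction along which both $p_1$ and $p_2$ are constant. Hence the canonical form of [2] does not extend verbatim to two visible observables.

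## 4 Proof of the main results

The theorems will follow from three propositions. The first shows that, on a short time interval, the Lie derivatives of the state do nearly as well as any other observables. Lie derivatives are used as observables for approximate lifts in [9].

**Proposition 6.** *Let $M\ge1$ and $0<\delta\le1$. Assume that a subspace $U\subset X$ of dimension at most $M$ satisfies $\operatorname{dist}(F(t),U)\le\delta$ for all $t\in[0,T]$. Let $W:=\operatorname{span}\{x,\mathcal L_fx,\dots,\mathcal L_f^{M-1}x\}$ and $\tau_1:=\tau_0/(4e)$. Then*

$$
\operatorname{dist}(F(t),W)\le C^M\delta^{\theta/2}\quad\text{for }|t|\le\tau_1 .
$$

*In particular, $E_{dM}(\tau_1)\le C^M\delta^{\theta/2}$.*

The other two concern polynomial observables.

**Proposition 7.** *If $f$ is not complete, then $E_N(T)\ge c^N$ for all $N\ge1$.*

**Proposition 8.** *If $f$ is of the form (1) with $\nu=1$, then $f$ is complete and $(c/N)^{N/\rho}\le E_N(T)\le(C/N)^{N/\rho}$ for all $N\ge1$.*

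We need the following lemma for the proof of Proposition 6.

**Lemma 1.** *There is an absolute constant $C_1$ such that, for every nonzero polynomial $P$ of degree at most $M$ and every $\lambda_0>0$, some $\lambda\in[\lambda_0,2\lambda_0]$ satisfies*

$$
\min_{|s|=\lambda}|P(s)|\ge C_1^{-M}\max_{|s|=\lambda}|P(s)| .
$$

*Proof.* Let $r_i$ be the moduli of the roots of $P$. The logarithm of the ratio of the maximum to the minimum is at most $\sum_i\log\frac{\lambda+r_i}{|\lambda-r_i|}$. The average of each term over $\lambda\in[\lambda_0,2\lambda_0]$ is at most

$$
\sup_{r\ge0}\int_1^2\log\frac{u+r}{|u-r|}\,du<\infty .
$$

It suffices to take a $\lambda$ at which the sum does not exceed its average. ∎

*Proof of Proposition 6.* We first find a linear differential equation that $F$ nearly satisfies. We then solve it modulo $W$.

**An approximate equation.** Apply (F3) to the image of $F$ in $X/U$. By Cauchy's inequalities, there are $u_0,\dots,u_M\in U$ with

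$$
\|F^{(j)}(0)/j!-u_j\|\le C^M\delta^\theta .
$$

These $M+1$ vectors satisfy a relation $\sum_j\pi_ju_j=0$ with $\max_j|\pi_j|=1$. Put

$$
a_j:=\pi_j/j!,\qquad P(s):=\sum_{j=0}^Ma_js^j,\qquad h:=P(\mathcal L_f)x .
$$

Then $h$ is a polynomial map of degree at most $dM$, and $\|h\|\le C^M\delta^\theta$. We have $P(\frac d{dt})\phi(t,x)=h(\phi(t,x))$, and $\phi$ is bounded for $|t|\le\tau_0$ and $x\in K$. Thus (F1) gives

$$
\|P(\tfrac d{dt})F(t)\|\le C^M\delta^\theta\quad\text{for }|t|\le\tau_0 .
$$

Let $b_l$ be the image of $F^{(l)}(0)$ in $X/W$. Then $b_l=0$ for $l<M$. By Cauchy's inequalities, for all $l,i\ge0$,

$$
\|b_l\|\le C\,l!\,\tau_0^{-l},\qquad\Big\|\sum_{j=0}^Ma_jb_{i+j}\Big\|\le C^M\delta^\theta\,i!\,\tau_0^{-i}.\tag{2}
$$

**Solving the recurrence.** We have no bound on the roots of $P$, so we cannot solve (2) forward. We instead truncate it and divide by $P$ on a suitable circle. Set $L:=\max\{2M,\lceil\theta\log(1/\delta)\rceil\}$, so that

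$$
e^{-L}\le\delta^\theta,\qquad e^{L/2}\le C^M\delta^{-\theta/2}.\tag{3}
$$

Take $\lambda$ from Lemma 1 with $\lambda_0=eL/\tau_0$, and let $\mu:=\max_{|s|=\lambda}|P(s)|$. Then $|a_j|\lambda^j\le\mu$ for all $j$. Since $\lambda\ge M$ and some $|\pi_j|$ equals one, we have $\mu\ge1$. Furthermore,

$$
l!\,(\tau_0\lambda)^{-l}\le e^{-l}\quad\text{for }0\le l\le L.\tag{4}
$$

Let $\beta(s):=\sum_{l<L}b_ls^{-l}$. Because $b_l=0$ for $l<M$, no positive power of $s$ occurs in $P\beta$, and

$$
P(s)\beta(s)=\sum_{i=0}^{L-M-1}s^{-i}\sum_{j=0}^Ma_jb_{i+j}\;+\sum_{\substack{0\le j\le M,\ l<L\\ l-j\ge L-M}}a_jb_ls^{j-l}.
$$

Let $|s|=\lambda$. By (2) and (4), the first sum has norm at most $C^M\delta^\theta$. Every term of the second sum has $l\ge L-M$, so that sum has norm at most $C(M+1)\mu e^{M-L}$. Using (3) and $\mu\ge1$, we obtain $\|P\beta\|\le C^M\delta^\theta\mu$.

Lemma 1 now gives $\|\beta(s)\|\le C^M\delta^\theta$ on $|s|=\lambda$. Hence

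$$
\|b_l\|\le C^M\delta^\theta\lambda^l\quad\text{for }l<L .
$$

**Conclusion.** For $|t|\le\tau_1$ we have $\lambda|t|\le L/2$. We use the last bound for $l<L$ and (2) for $l\ge L$. This gives

$$
\operatorname{dist}(F(t),W)\le\sum_{l\ge0}\|b_l\|\frac{|t|^l}{l!}\le C^M\delta^\theta e^{L/2}+C(4e)^{-L}.
$$

By (3), the right-hand side is at most $C^M\delta^{\theta/2}$. The last statement holds because $W\subset\mathcal P_{dM}$. ∎

We turn to Proposition 7. A very accurate polynomial approximation of the flow nearly solves the differential equation far outside $K$. It may be exponentially large there, so Gronwall's inequality is of no use. We instead correct it to an exact solution by the classical method of variation of constants.

*Proof of Proposition 7.* The sequence $E_N(T)$ is nonincreasing. It thus suffices to show that if $E_N(T)^{1/N}\to0$ along a subsequence, then $f$ is complete. We work along such a subsequence. A quantity is called *moderate* if it is bounded by $B^N$ for some $B$ independent of $N$. It is called *negligible* if the $N$th root of its supremum tends to zero.

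**An approximate flow.** Let $g_N(t,\cdot):=\Sigma_NF(t)$. This map is holomorphic in $t$ and polynomial of degree at most $N$ in $x$, and $g_N(0,x)=x$. By (F2), $g_N-\phi$ is moderate on $\{|t|\le\tau_0\}\times K$ and negligible on $[0,\tau_0]\times K$. By (F3) and Cauchy's inequalities, it is negligible together with its time derivative on $\{|t|\le\tau_0/4\}\times K$. The residual

$$
r_N:=\partial_tg_N-f(g_N)
$$

is therefore negligible on that set. It is a polynomial of degree at most $dN$ in $x$.

Put $\tau:=\tau_0/48$. Fix any $x_0\in\mathbb C^n$, and let $\mathbb B$ be the closed unit ball centered at $x_0$. By (F1) and Cauchy's inequalities, the following holds on $\{|t|\le12\tau\}\times\mathbb B$: the matrix $J_N:=\partial_xg_N$ is moderate, and both $r_N$ and $\partial_xr_N$ are negligible.

**The Jacobian is invertible.** We have $\partial_tJ_N=f'(g_N)J_N+\partial_xr_N$. Hence $\omega_N:=\det J_N$ satisfies

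$$
\partial_t\omega_N=(\operatorname{div}f)(g_N)\,\omega_N+s_N,\qquad s_N:=\operatorname{tr}\big(\operatorname{adj}(J_N)\,\partial_xr_N\big),
$$

and $s_N$ is negligible.

Fix $x\in\mathbb B$. Since $\omega_N$ is moderate and $\omega_N(0,x)=1$, fact (F4) gives a radius $\tau'\in[\tau,2\tau]$ with $|\omega_N(t,x)|\ge B^{-N}$ for $|t|=\tau'$. Here $B$ is independent of $x$ and $N$. The function $(\operatorname{div}f)(g_N)$ is holomorphic in $t$, so the number of zeros of $\omega_N(\cdot,x)$ inside this circle is

$$
\frac1{2\pi i}\oint\frac{\partial_t\omega_N}{\omega_N}\,dt=\frac1{2\pi i}\oint\frac{s_N}{\omega_N}\,dt .
$$

The right-hand side is negligible, uniformly in $x\in\mathbb B$. Being an integer, it vanishes for large $N$. The maximum principle applied to $1/\omega_N$ then gives $|\omega_N|\ge B^{-N}$ on $\{|t|\le\tau\}\times\mathbb B$. Hence $J_N^{-1}$ is moderate there.

**An exact solution.** Fix $N$ so large that $|J_N^{-1}r_N|<1$ on $\{|t|\le\tau\}\times\mathbb B$. Since $\tau<1$, the initial value problem

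$$
\dot\xi=-J_N(t,\xi)^{-1}r_N(t,\xi),\qquad\xi(0)=x_0,
$$

has a holomorphic solution on $|t|<\tau$ with values in $\mathbb B$. The function $x(t):=g_N(t,\xi(t))$ satisfies $x(0)=x_0$ and

$$
\dot x=f(x)+r_N+J_N\dot\xi=f(x).
$$

Thus every solution is holomorphic on $|t|<\tau$, with $\tau$ independent of the initial state. The system is autonomous, so a solution holomorphic on $|t|<r$ extends to $|t|<r+\tau$. Every solution is therefore entire. ∎

The remaining proofs use the controller form of (1). Choose a row vector $\ell$ with $\ell A^j\bar G=0$ for $j<k-1$ and $\ell A^{k-1}\bar G=1$. Set $y_i:=\ell A^{i-1}x$ for $1\le i\le k$, and let $w$ be linear coordinates on $\mathbb R^n/V$.

The vector $A^{j-1}\bar G$ has $w=0$, $y_{k+1-j}=1$, and $y_i=0$ for $i<k+1-j$. Hence $(y,w)$ is a coordinate system, and (1) becomes

$$
\dot y_i=y_{i+1}\ \ (i<k),\qquad\dot y_k=Q(y,w),\qquad\dot w=Sw,\tag{5}
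$$

where $S$ is a constant matrix and $Q=q+\ell A^kx$.

*Proof of Proposition 8.* Since $\nu=1$, we can write

$$
Q=a_0(w)+\sum_{j=1}^ka_j(w)\,y_{k+1-j}.
$$

Each $\gamma_j-a_j$ is a linear combination of $1,a_1,\dots,a_{j-1}$. Hence $\rho=\max_{j\ge1}\deg a_j/j$.

Along $w(t)=e^{tS}w$, the equation for $y$ is linear with entire coefficients, so $f$ is complete. Its homogeneous part is $\dot y=B(e^{tS}w)y$, where $B$ is the companion matrix with coefficients $a_1,\dots,a_k$. Let $\Theta(t,s;w)$ be its transition matrix.

**Upper bound.** Let $w$ be complex with $|w|\le R$, where $R\ge1$, and put $\lambda:=R^\rho$. The variables $\eta_i:=\lambda^{1-i}y_i$ turn the homogeneous equation into

$$
\dot\eta=\lambda\tilde B(t)\eta,\tag{6}
$$

where $\tilde B(t)$ is the companion matrix with coefficients $\lambda^{-j}a_j(e^{tS}w)$. These coefficients are bounded independently of $R$. Hence

$$
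\|\Theta(t,s;w)\|\le e^{CR^\rho}\quad\text{for }s,t\in[0,T],\ |w|\le R.\tag{7}
$$

It follows that $|\phi(t,x)|\le e^{CR^\rho}$ for $t\in[0,T]$ and $|x|\le R$. Take $R=2(1+\max_K|x|)N^{1/\rho}$. By Cauchy's inequalities, the Taylor polynomial of degree $N$ of $\phi(t,\cdot)$ at the origin has error at most $(C/N)^{N/\rho}$ on $K$.

**The growth in (7) is attained.** Let $\bar a_j$ be the homogeneous part of $a_j$ of degree $j\rho$, taken to be zero if $j\rho$ is not an integer. Some $\bar a_j$ is nonzero. So there is a complex unit vector $w_*$ such that the companion matrix $B_*$ with coefficients $\bar a_j(w_*)$ has an eigenvalue $\zeta\ne0$. Replacing $w_*$ by $e^{i\psi}w_*$ multiplies the eigenvalues by $e^{i\rho\psi}$. We may thus assume that $\zeta>0$.

Choose $\alpha\in(0,\zeta)$ that is not the real part of an eigenvalue of $B_*$. Solving a Lyapunov equation on the stable and unstable subspaces of $B_*-\alpha I$ gives a Hermitian matrix $H$ with

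$$
(B_*-\alpha I)^*H+H(B_*-\alpha I)\succ0.\tag{8}
$$

An eigenvector $\eta_0$ for $\zeta$ then satisfies $\eta_0^*H\eta_0>0$.

For $w=Rw_*$, the matrix $\tilde B(t)$ tends to $B_*$ as $t\to0$ and $R\to\infty$. Hence there is $\tau\in(0,T]$ such that (8) holds with $\tilde B(t)$ in place of $B_*$, for all $t\in[0,\tau]$ and all large $R$. Along (6) we then have $\frac d{dt}\eta^*H\eta\ge2\alpha\lambda\,\eta^*H\eta$. Starting from $\eta_0$ and returning to the variables $y$, we obtain

$$
\|\Theta(\tau,0;Rw_*)\|\ge e^{cR^\rho}\quad\text{for all large }R.\tag{9}
$$

**Lower bound.** Write $E:=E_N(T)$ and $\Theta(t;w):=\Theta(t,0;w)$. The set $K$ contains a box $K_1\times K_2$ in the coordinates $(y,w)$. The columns of $\Theta$ are difference quotients, with respect to $y\in K_1$, of the $y$-component of $\phi$. So on $K_2$, the matrix $\Theta(t;\cdot)$ is within $CE$ of a polynomial of degree at most $N$.

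Let $\Theta_N(t;\cdot)$ be the Chebyshev truncation of $\Theta(t;\cdot)$ on $K_2$. By (F2), $\|\Theta_N-\Theta\|\le C^NE$ on $[0,T]\times K_2$. The residual

$$
\Gamma(t;w):=\Theta_N(t;w)-I-\int_0^tB(e^{sS}w)\Theta_N(s;w)\,ds
$$

is a polynomial in $w$ of degree at most $N+d$, bounded by $C^NE$ on $K_2$. For every complex $w$,

$$
\Theta_N(t;w)-\Theta(t;w)=\Gamma(t;w)+\int_0^t\Theta(t,s;w)B(e^{sS}w)\Gamma(s;w)\,ds .
$$

Using (F1) and (7), we get, for $|w|\le R$,

$$
\|\Theta_N(\tau;w)-\Theta(\tau;w)\|\le E\,(CR)^{N+2d}e^{CR^\rho}.\tag{10}
$$

Take $R=(\Lambda N)^{1/\rho}$ with $\Lambda$ large, and suppose that the right-hand side of (10) is at most $1$. By (7), we have $\|\Theta_N(\tau;w)\|\le e^{CN}$ for $|w|\le N^{1/\rho}$, with $C$ independent of $\Lambda$. Since $\Theta_N$ has degree at most $N$, the maximum principle on the line $\mathbb Cw_*$ gives

$$
\|\Theta_N(\tau;Rw_*)\|\le\Lambda^{N/\rho}e^{CN}.
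$$

By (9) and (10), the same norm is at least $e^{c\Lambda N}-1$. This is a contradiction once $\Lambda$ is a sufficiently large constant, independent of $N$.

For this $\Lambda$, the right-hand side of (10) therefore exceeds $1$. This gives $E\ge(c/N)^{N/\rho}$. ∎

It remains to relate lifts to the quantities $E_N$.

**Lemma 2.** *We have $E_N(T)\le\varepsilon_N\le2E_N(T)$ for $N\ge1$. Moreover, if $F$ is within $\eta$ on $[0,T]$ of a real $X$-valued polynomial in $t$ of degree $j$, then $\delta_{nj}\le2\eta$.*

*Proof.* If the observables have degree at most $N$, then $\hat\phi(t,\cdot)\in\mathcal P_N$. This gives the first inequality.

Now let $g(t,x)=\sum_{i\le j}g_i(x)t^i/i!$ be within $\eta$ of $\phi$. Consider the lift $\dot z_0=z_1,\dots,\dot z_{j-1}=z_j$, $\dot z_j=0$, whose observables are the entries of $g_1,\dots,g_j$. Its prediction is $g(t,x)+x-g_0(x)$, so its error is at most $2\eta$. This proves the last statement.

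By a partition of unity in $t$ and the Weierstrass theorem, for any $\eta>E_N(T)$ there is such a $g$ with all $g_i\in\mathcal P_N$. Hence $\varepsilon_N\le2E_N(T)$. ∎

We can now prove the main results.

*Proof of Theorem 5.* The flow is holomorphic near $[0,T]\times K$. By Bernstein's theorem, it is approximated at a geometric rate by polynomials in $x$, and also by polynomials in $t$. If $f$ is complete, the flow is entire and both rates are faster than geometric. Lemma 2 turns these statements into the upper bounds.

Assume now that $f$ is not complete. Proposition 7 and Lemma 2 give $\varepsilon_N\ge c^N$.

For a lift with at most $m$ observables, every entry of $\hat\phi(t,\cdot)$ is a linear combination of $1$, the coordinates and the observables. If the error is finite, the maps $\hat\phi(t,\cdot)$ therefore lie in a fixed subspace of $X$ of dimension at most $M:=n(n+m+1)$. Proposition 6 then gives, for any polynomial $f$,

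$$
\delta_m\ge\min\Big\{1,\ \big(C^{-M}E_{dM}(\tau_1)\big)^{2/\theta}\Big\}.\tag{11}
$$

Applying Proposition 7 with $\tau_1$ in place of $T$ yields $\delta_m\ge c^m$. ∎

*Proof of Theorem 3.* If $\nu=0$, then $q$ is a polynomial in $w$. The polynomials in $w$ of degree at most $d$ without constant or linear terms form an $\mathcal L_f$-invariant space. A basis of this space that contains $q$ gives a balanced super-linearization.

If $\nu=1$, the bounds on $\varepsilon_N$ follow from Proposition 8 and Lemma 2. The lower bound on $\delta_m$ follows from (11) and Proposition 8, applied with $\tau_1$ in place of $T$. Since $f$ is complete, Theorem 5 gives $\delta_m^{1/m}\to0$.

If $\nu\ge2$, choose $w_0$ such that $Q(\cdot,w_0)$ has degree at least two. By (5), each solution of

$$
y^{(k)}=Q\big(y,y',\dots,y^{(k-1)},e^{tS}w_0\big)
$$

gives a solution of (1). By Theorem 2, one of them is not entire. Hence $f$ is not complete, and Theorem 5 applies. ∎

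*Proof of Corollary 4.* The equivalences follow from Theorem 3 and the inequality $\rho\ge1/(n-1)$.

For sharpness, consider the system $y^{(n-1)}=wy$, $\dot w=0$ on $\mathbb R^n$. It has $\nu=1$, so it cannot be put in canonical form. Here $k=n-1$ and the only nonzero $\gamma_j$ is $\gamma_{n-1}=w$, so $\rho=1/(n-1)$. By Theorem 3, $N^{n-1}\varepsilon_N^{1/N}$ is bounded.

The solutions of this system are entire of exponential type, uniformly for initial states in $K$. Their Taylor polynomials in $t$, together with Lemma 2, give $\delta_m\le m^{-cm}$ for large $m$. ∎

## 5 Summary and outlook

For a polynomial system with one visible observable, the loop degree decides how well the system can be lifted: exactly, with factorial accuracy, or with geometric accuracy. The canonical form of [2] is forced not only by an exact balanced lift, but by any sequence of lifts that passes one of the thresholds in Corollary 4. Those thresholds are sharp. The lower bounds use only that the predictions lie in a fixed space of functions of the initial state, so they also hold for time-varying linear lifts.

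Two questions remain open. When $\nu=1$, we have found the rate of $\varepsilon_N$ for each system, whereas our lower bound on $\delta_m$ is only shown to be sharp for the class as a whole, and only up to the constant in the exponent. With several visible observables, we do not know whether a complete polynomial system that is not super-linearizable must satisfy $\delta_m\ge m^{-Cm}$.
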